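# Exact $k$-Way Normalized Tree Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

*In this paper, we determine how many edges an optimal $k$-way normalized cut can remove from a tree with positive weights. Wang, Jia, Hua, Zhang and Quan proved that the answer is one for $k=2$. We prove that it is two for $k=3$, four for $k=4$, and exactly $2k-5$ for every $k\ge5$. In particular, optimal clusters can be disconnected for every $k\ge4$. The upper bound follows from an inequality valid on all connected graphs. For $k\geq5$, it gives an exact algorithm using $O(n^{2k-5})$ arithmetic operations on an $n$-node tree, and the problem is polynomial on trees for every fixed $k$. This settles the case missing from the fixed-$k$ results of Daneshgar and Javadi. Last, for weights written in binary, we show that the problem is W[1]-hard in $k$, and that the exponent cannot be made $o(k)$ under the Exponential Time Hypothesis.*

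## 1. Introduction

The normalized cut (Ncuts) criterion [9, 11] is a standard objective for clustering and image segmentation. It divides the boundary weight of each cluster by its volume and adds up these ratios. Since it is NP-hard to optimize on general graphs, several methods replace the graph by a tree and partition the tree instead [5, 10]. It is therefore natural to ask what an optimal partition of a tree looks like, and whether it can be found efficiently.

The relevant exact results fall into two categories. The first concerns bipartitions. Mohar [7] gave a linear time algorithm for the isoperimetric number of a tree. Wang et al. [10, Theorem 1] proved that both sides of an optimal Ncuts bipartition of a tree are connected, so only one edge is removed. For this connectivity property on general graphs, see [12]. Wang et al. also state, without proof, that their theorem extends to $k$-way partitioning.

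The second category concerns $k$ clusters, and here the closest work is that of Daneshgar and Javadi [3]. They study four problems on trees with node and edge weights. The objective is either the maximum or the mean of the $k$ ratios, and the clusters either form a partition or are merely disjoint (a subpartition). For fixed $k$, they give polynomial algorithms for three of the four problems. The remaining one, the mean over partitions, is the Ncuts problem. They prove it NP-complete when $k$ is part of the input. To our knowledge, its complexity for fixed $k$ and arbitrary weights has remained open. Alimi et al. [2] give a pseudopolynomial algorithm for the mean over subpartitions, and Hanauer et al. [5] treat Ncuts on trees with heuristics that remove $k-1$ edges.

### 1.1. Our approach

In a subpartition, a disconnected cluster can be replaced by its best component [3]. In a partition, the other components must go somewhere, and they may raise the ratio of the cluster that receives them. We handle this difficulty in two steps:

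1. Move components between two clusters, to restrict the shape of each disconnected cluster.
2. Move components of many clusters at once, to show that many pairs of components are adjacent. A tree has few such pairs, so there are few components.

Define
$$m_2=1,\qquad m_3=2,\qquad m_4=4,\qquad m_k=2k-5\quad(k\ge5).$$
For trees with positive weights, our contributions are the following:

1. Every optimal $k$-way partition removes at most $m_k$ edges, and this bound is attained for every $k\ge2$. Thus the extension stated in [10] is true for $k=3$ and false for all $k\ge4$.
2. An optimal partition can be computed with $O(n^{m_k})$ arithmetic operations.
3. For weights in binary, the problem is W[1]-hard in $k$, and the linear order of the exponent is optimal under the Exponential Time Hypothesis (ETH).

Sec. 2 develops the exchange inequalities. Sec. 3 proves the upper bound and gives the algorithm. Sec. 4 analyzes the complexity, Sec. 5 constructs the extremal trees, and Sec. 6 concludes. One lemma is proved in the Appendix.

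## 2. Exchanges between clusters

### 2.1. Background

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n$ nodes, with edge weights $a(u,v)>0$ and node weights $w(v)>0$. For disjoint node sets $X,Y$, let $c(X,Y)$ be the total weight of the edges between them. Write
$$c(X)=c(X,\mathcal V\setminus X),\qquad w(X)=\sum_{v\in X}w(v),\qquad r(X)=\frac{c(X)}{w(X)}.$$
By connectivity, $r(X)>0$ whenever $\emptyset\ne X\ne\mathcal V$. For $2\le k\le n$, a partition of $\mathcal V$ into $k$ nonempty *clusters* $A_1,\dots,A_k$ is *optimal* if it minimizes the cost
$$\sum_{i=1}^k r(A_i).\tag{1}$$
An edge is *removed* if its ends lie in different clusters.

The Ncuts criterion is the case where $w(v)$ is the weighted degree $a(v)=\sum_u a(u,v)$. Our upper bounds hold for every $w$. Our lower bounds transfer to Ncuts by the following lemma, a variant of the weight-removal technique of [3].

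**Lemma 1.** *Given a tree with node and edge weights, one can attach a new leaf $v'$ to every node $v$ so that the optimal Ncuts partitions of the new tree are exactly the optimal partitions of the old tree, with each $v'$ placed in the cluster of $v$. The optimal cost is divided by a known factor $\Lambda$. For rational weights, the construction takes polynomial time.*

*Proof.* Let $D=\sum_v a(v)$, $W=w(\mathcal V)$, $w_0=\min_v w(v)$ and $\Lambda=5DW/w_0^2$. Give the edge $(v,v')$ weight $(\Lambda w(v)-a(v))/2\ge\Lambda w_0/4$. The new weighted degrees of $v$ and $v'$ add up to $\Lambda w(v)$.

A partition that keeps every pair together has its old cost divided by $\Lambda$, which is at most $D/(w_0\Lambda)=w_0/(5W)$. A partition that separates a pair costs at least $(\Lambda w_0/4)/(\Lambda W)=w_0/(4W)$. □

### 2.2. Exchanges in an optimal partition

Fix an optimal partition. A *piece* is a connected component of a cluster. Two disjoint node sets are *adjacent* if an edge joins them. The *degree* $\deg X$ of a piece $X$ is the number of pieces adjacent to it. Pieces of the same cluster are never adjacent, so $c$ is additive over them.

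A cluster $A$ is *split* if it has at least two pieces. A piece $X$ of a split cluster $A$ is *low* if $r(X)<r(A)$, and *high* otherwise. Since $r(A)$ is a weighted average of the ratios of its pieces, every split cluster has a high piece.

For a nonempty set $B$ and a set $R$ disjoint from it,
$$r(B\cup R)-r(B)=\frac{c(R)-2c(R,B)-r(B)w(R)}{w(B)+w(R)}.\tag{2}$$
Now divide a split cluster $A$ into two nonempty unions of pieces, $S$ and $R$, and put $d=r(A)-r(S)$. Moving $R$ to another cluster $B$ cannot decrease the cost. Hence
$$c(R)-2c(R,B)-r(B)w(R)\ \ge\ d\,\big(w(B)+w(R)\big).\tag{3}$$
Substituting $c(R)=r(S)w(R)+d\,w(A)$ gives the equivalent form
$$\big(r(S)-r(B)\big)w(R)+d\,\big(w(S)-w(B)\big)\ \ge\ 2c(R,B).\tag{4}$$

**Lemma 2.** *Let $A$ be a split cluster and $B$ any other cluster.*

*(a) Every high piece $X$ of $A$ satisfies $c(X,B)<c(X)/2$. In particular, $X$ is adjacent to at least three clusters other than $A$.*

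*(b) If $A$ has at least two low pieces, then $r(B)<r(A)$.*

*(c) If a high piece of $A$ is adjacent to $B$ and $r(B)\ge r(A)$, then $w(B)<w(A)$.*

*Proof.* (a) Take $R=X$. Then $d\ge0$, and Eqn. (3) gives $c(X)-2c(X,B)\ge r(B)w(X)>0$.

(b) Let $S$ be the lighter of two low pieces, so that $d>0$ and $w(S)\le w(R)$. If $r(B)\ge r(A)$, the left side of Eqn. (4) is at most $d\,(w(S)-w(R)-w(B))<0$, a contradiction.

(c) Let $R$ be that high piece. Then $d\ge0$ and $r(S)\le r(B)$, while the right side of Eqn. (4) is positive. Hence $w(B)<w(S)<w(A)$. □

For a union $X$ of pieces of a split cluster $A$, define its *deficit* by $e(X)=r(A)w(X)-c(X)$. The deficit is additive, $e(A)=0$, and the low pieces are exactly those of positive deficit.

**Lemma 3.** *Let $L$ be a piece of degree one in a split cluster $A$, and let $B$ be the cluster adjacent to it. Put $t=w(A\setminus L)/w(L)$. Then $L$ is low, and*
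$$w(B)<w(L),\qquad c(L)<r(B)w(L)\le e(L)/t.$$

*Proof.* The piece $L$ is low by Lemma 2(a). Put $x=w(L)$ and $\delta=e(L)/(tx)>0$, so that $r(A\setminus L)=r(A)+\delta$. Since $c(L,B)=c(L)$, Eqn. (3) with $R=L$ gives
$$c(L)\le\delta\,(w(B)+x)-r(B)x.$$
Eqn. (4) with $S=L$, divided by $t$, gives
$$c(L)\ge r(B)x+\delta\,(w(B)-x).\tag{5}$$
Comparing the two bounds yields $r(B)\le\delta$, that is, $r(B)x\le e(L)/t$.

Since $B\cup L\ne\mathcal V$, we have $c(B)-c(L)=c(B\cup L)>0$. If $w(B)\ge x$, then Eqn. (5) and $\delta\ge r(B)$ would give $c(L)\ge r(B)w(B)=c(B)$. Therefore $w(B)<x$, and $c(L)<c(B)<r(B)x$. □

The next lemma, proved in the Appendix, shows that the pieces of a split cluster have average degree at least two. Define
$$\sigma(A)=\sum_{X\text{ a piece of }A}(\deg X-2).$$

**Lemma 4.** *For every split cluster $A$, either $\sigma(A)\ge1$, or $A$ consists of one piece of degree one and one high piece of degree three. In the latter case $\sigma(A)=0$.*

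## 3. $K$-way normalized tree partitioning

### 3.1. Bounding the removed edges

We first state the main theorem, and then derive its upper bound from a statement about all connected graphs.

**Theorem 1.** *On a tree with positive node and edge weights, every optimal $k$-way partition removes at most $m_k$ edges. For every $k\ge2$, there is an edge-weighted tree whose unique optimal Ncuts partition into $k$ clusters removes exactly $m_k$ edges.*

**Theorem 2.** *Suppose an optimal $k$-way partition of a connected graph with positive weights has $N$ pieces and $Q$ unordered pairs of adjacent pieces. If $k\le3$, then $N=k$. For every $k$, if $N\ge k+2$, then*
$$Q\ge2(N-k)+3.\tag{6}$$

*Proof.* A split cluster has a high piece, so Lemma 2(a) forces $k\ge4$. This proves the first statement. Assume from now on that $N\ge k+2$.

If only one cluster $A$ is split, it has $N-k+1\ge3$ pieces. Lemma 4 gives $\sigma(A)\ge1$, and so $Q\ge2(N-k+1)+\sigma(A)\ge2(N-k)+3$.

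Suppose that at least two clusters are split. Let $A$ be a split cluster of largest ratio, and let $H$ have the largest weight among the other split clusters. By Lemma 2(b), each split cluster other than $A$ has at most one low piece. In every cluster other than $A$, choose one piece as its *core*, taking the low piece if there is one. Call the remaining pieces of these clusters *satellites*. All satellites are high.

*Claim. Let $\mathcal S$ be a nonempty family of satellites outside $H$, and let $U$ be its union. Then some member of $\mathcal S$ is adjacent to two pieces contained in $O=\mathcal V\setminus(U\cup A\cup H)$.*

To prove this, put $\Sigma=\sum_{X\in\mathcal S}c(X)$. Taking $U$ out of its clusters leaves them nonempty, since they keep their cores. It lowers the sum of their ratios by
$$\Delta=\sum_{B:\,B\cap U\ne\emptyset}\frac{c(B\cap U)-r(B)w(B\cap U)}{w(B\setminus U)}.$$
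Every numerator is nonnegative, so $\Delta\ge0$. Every $B$ in the sum is a split cluster other than $A$, so $r(B)\le r(A)$ and $w(B\setminus U)\le w(H)$. Hence
$$w(H)\,\Delta\ge\Sigma-r(A)w(U).$$
Neither moving $U$ to $A$ nor moving it to $H$ decreases the cost. By Eqn. (2),
$$c(U)-2c(U,A)-r(A)w(U)\ge0,$$
$$c(U)-2c(U,H)-r(H)w(U)\ge w(H)\,\Delta\ge\Sigma-r(A)w(U).$$
When these inequalities are added, the terms $r(A)w(U)$ cancel, leaving
$$2c(U,O)\ge\Sigma+r(H)w(U)>\Sigma.$$
Thus some $X\in\mathcal S$ has $c(X,O)>c(X)/2$. By Lemma 2(a), the edges from $X$ to $O$ reach at least two clusters. The claim follows.

Let $A$ have $\alpha$ pieces, let $H$ have $h$ pieces, and let there be $g$ satellites outside $H$. Then $N=k-2+g+h+\alpha$. We count three disjoint kinds of adjacent pairs.

1. *Neither piece lies in $A\cup H$.* Start with all $g$ satellites in $\mathcal S$, and repeatedly delete a member supplied by the claim. Each step finds two pairs, each joining the deleted member to a piece outside the current family. No pair is found twice, so there are at least $2g$ such pairs.
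2. *One piece lies in $H$ and the other lies outside $A$.* By Lemma 2(a), each satellite of $H$ belongs to at least two such pairs. This gives at least $2(h-1)$ pairs.
3. *One piece lies in $A$.* There are exactly $2\alpha+\sigma(A)$ such pairs.

Adding the three counts gives
$$Q\ge2(N-k)+2+\sigma(A).$$

Suppose that Eqn. (6) fails. By Lemma 4, $\sigma(A)=0$, and $A$ consists of a piece $L$ of degree one and a high piece $X$ of degree three. Moreover, the second count is exact. So the core of $H$ has no neighbor outside $A$, and each satellite of $H$ has exactly two. By connectivity and Lemma 2(a), every piece of $H$ is then adjacent to $A$.

The three neighbors of $X$ lie in different clusters, and $h\ge2$. Hence some piece of $H$ is adjacent to $L$, and Lemma 3 gives $w(H)<w(L)<w(A)$. On the other hand, a satellite of $H$ is adjacent to $A$ and $r(A)\ge r(H)$, so Lemma 2(c) gives $w(A)<w(H)$. This contradiction proves Eqn. (6). □

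*Proof of Theorem 1.* Contracting the pieces of a tree gives a tree. So $Q=N-1$, and this is also the number of removed edges. For $k\le3$, it equals $k-1$. For $k\ge4$, either $N\le k+1$, or Eqn. (6) gives $N\le2k-4$. Hence $N-1\le\max(k,2k-5)=m_k$. The trees attaining the bound are given in Sec. 5. □

The argument also tolerates cycles. In a connected graph with $n-1+\gamma$ edges, at most $N-1+\gamma$ edges are removed, since each piece retains a spanning tree. Thus $Q\le N-1+\gamma$, Theorem 2 gives $N\le m_k+1+\gamma$, and every optimal partition removes at most $m_k+2\gamma$ edges.

### 3.2. Computing the optimal partition

Let $\mu=\min(m_k,n-1)$. By Theorem 1, the edges removed by an optimal partition of a tree are contained in some set $F$ of exactly $\mu$ edges. Deleting $F$ leaves $\mu+1$ subtrees, which we call *blocks*, and every optimal cluster is a union of blocks.

For a nonempty union $X$ of blocks, let $J_i(X)$ be the least sum of ratios over all groupings of its blocks into $i$ nonempty sets. Then
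$$J_1(X)=r(X),\qquad J_i(X)=\min_{\emptyset\ne Y\subsetneq X}\big(r(Y)+J_{i-1}(X\setminus Y)\big),\tag{7}$$
where $Y$ ranges over unions of blocks and an empty minimum is $\infty$. The following procedure is therefore exact.

**Algorithm 1** Exact $k$-way normalized tree partitioning

1. Root the tree. Compute the preorder interval of every subtree, and compute the subtree weights bottom-up as in [10].
2. For every set $F$ of $\mu$ edges, find the weights of the blocks and the two blocks joined by each edge of $F$. Evaluate $J_k(\mathcal V)$ by Eqn. (7).
3. Output the partition with the least value found.

## 4. Analysis and comparison

### 4.1. Time complexity

**Theorem 3.** *Algorithm 1 finds an optimal $k$-way partition of an $n$-node tree with positive weights using $O(n^{m_k})$ arithmetic operations and comparisons. For rational weights and fixed $k$, it runs in polynomial time.*

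*Proof.* Steps 1 and 3 take $O(n)$ operations. For a given $F$, the preorder intervals determine how the blocks are nested in $O(\mu^2)$ operations. The block weights follow by subtracting subtree weights. Since $k\le\mu+1$, computing all the ratios and evaluating Eqn. (7) takes $O(\mu3^\mu)$ operations. There are at most $n^\mu/\mu!$ sets $F$, and $\mu3^\mu/\mu!$ is bounded. Finally, every value compared is a sum of at most $k$ ratios of sums of input weights, so it has polynomial bit length. □

We next show that the exponent has the right order.

**Theorem 4.** *Consider the problem of deciding whether a tree, with positive rational edge weights in binary, has a $k$-way partition of Ncuts cost at most a given threshold. This problem is W[1]-hard with parameter $k$. Under ETH, it has no algorithm with running time $\phi(k)\,|I|^{o(k)}$, where $|I|$ is the input length and $\phi$ is any computable function.*

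*Proof.* We reduce from $q$-SUM: given sets of integers $X_1,\dots,X_q$ and a target $\tau$, decide whether one number can be chosen from each set so that the sum is $\tau$. This problem is W[1]-hard in $q$ [1, 4], and under ETH it has no $\phi(q)|I|^{o(q)}$ algorithm (see [8]). The latter form follows from the $2^{\Omega(\nu)}$ lower bound for Subset Sum with $\nu$ numbers of $O(\nu)$ bits, a standard consequence of [6]. One divides the numbers into a large constant number of groups and lists the subset sums of each group.

After padding with sets $\{0\}$ and translating, we may assume that $q=p^2$ for an integer $p$, that $\min X_i=0$ for every $i$, and that $\tau\ge0$. Let $b$ be the maximum of $1$, $\tau$ and all the numbers in the sets. Put
$$\beta=q(p+1),\qquad K=(\beta+3)qb^2,\qquad Z=pK,\qquad\varepsilon=\frac{qb}{K}\le\frac1{\beta+3}.$$
For $0\le s\le b$, define
$$f(s)=\frac{1/K+s/K^2+1/Z}{1/(K-s)+1/Z}.$$
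The denominator exceeds the numerator by $s^2/(K^2(K-s))$. Hence $0\le1-f(s)\le b^2/K^2\le\varepsilon$.

The tree has a center $z_0$ of weight $Z-\tau$. For each set $X_i=\{0=s_0<\dots<s_l\}$, attach a path $z_0=v_0,v_1,\dots,v_l,v_{l+1}=z_i$, with
$$w(v_j)=s_j-s_{j-1}\ \ (1\le j\le l),\qquad w(z_i)=K-s_l,\qquad a(v_j,v_{j+1})=f(s_j)\ \ (0\le j\le l).$$
Call $z_0,\dots,z_q$ the *anchors*. As in [3], their large weights will force them into different clusters. Set $k=q+1$, and take the threshold
$$\theta=q\Big(\frac1K+\frac1Z\Big)+\frac{\tau}{K^2}\le\frac{\beta+\varepsilon}{Z}.$$

The non-anchor nodes have total weight at most $\varepsilon K$. So a cluster without an anchor has ratio at least $(1-\varepsilon)/(\varepsilon K)\ge(\beta+2)/Z>\theta$. We may therefore restrict attention to partitions with exactly one anchor in each cluster. The cluster of $z_0$ then has weight at most $(1+\varepsilon)Z$, and every other cluster has weight at most $(1+\varepsilon)K$.

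Charge the cost to the ends of the removed edges: each end pays the weight of its edge divided by the weight of its cluster. Path $i$ has such an end in the cluster of $z_0$ and another in the cluster of $z_i$. If some path loses two or more edges, there are at least two further ends. The cost is then at least
$$\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\beta+2}{Z}\ge\frac{(1-2\varepsilon)(\beta+2)}{Z}>\frac{\beta+\varepsilon}{Z}\ge\theta.$$

The remaining partitions remove exactly one edge from each path, and they correspond to the choices $s^{(i)}\in X_i$. Put $\Delta=\sum_i s^{(i)}-\tau$ and $C=\sum_i f(s^{(i)})$. By the definition of $f$ and the identity $1/K^2=q/Z^2$, the cost is
$$\sum_{i=1}^q\frac{f(s^{(i)})}{K-s^{(i)}}+\frac{C}{Z+\Delta}=\theta+\frac{\Delta\,\big(q\Delta+(q-C)Z\big)}{Z^2(Z+\Delta)}.$$
Here $\Delta$ is an integer, and $0\le(q-C)Z\le qpb^2/K<q$. So the last term is zero when $\Delta=0$ and positive otherwise.

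Thus the optimum is at most $\theta$ exactly when the $q$-SUM instance has a solution. Lemma 1 converts the tree to an Ncuts instance with threshold $\theta/\Lambda$. The reduction takes polynomial time, and $k$ is linear in the original $q$. □

### 4.2. Comparison

Tab. 1 lists the most closely related results on weighted trees.

| Method | Objective | Clusters | Guarantee | Complexity |
|---|---|---|---|---|
| Wang et al. [10] | Sum | Partition | Exact for $k=2$ | $O(kn)$ |
| Daneshgar and Javadi [3] | Maximum | Partition | Exact | $n^{O(k^2)}$ |
| Daneshgar and Javadi [3] | Sum | Subpartition | Exact | $n^{O(k)}$ |
| Alimi et al. [2] | Sum | Subpartition | Exact | Pseudopolynomial |
| Algorithm 1 | Sum | Partition | Exact for all $k$ | $O(n^{m_k})$ |

Table 1. Algorithms for ratio objectives on weighted trees. Ncuts is the sum over a partition.

**Vs. connected partitioning.** The recursive scheme of [10] and the tree heuristics of [5] are much faster than Algorithm 1, but they remove only $k-1$ edges. By Theorem 1, exhaustive search over such partitions is exact for $k\le3$ and can fail for every $k\ge4$.

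**Vs. other isoperimetric problems.** The plan of bounding the removed edges and then enumerating them already underlies [3, 7, 10]. What is new here is the bound for the sum over partitions. For this objective no component can be discarded, and every change in the ratio of a receiving cluster affects the cost.

## 5. Extremal examples

We now prove the second part of Theorem 1. By Lemma 1, it suffices to give trees with arbitrary positive node weights. All edges below have weight one. The number $k$ is fixed, and $K$ is sufficiently large.

### 5.1. Small examples

For $k=2$ and $k=3$, take any tree with $k$ nodes.

For $k=4$, join a node $g$ of weight $1$ to three nodes $z_1,z_2,z_3$ of weight $K$, and join $z_1$ to a node $h$ of weight $K^2$. A four-way partition of these five nodes consists of one pair and three singletons. If $g$ is a singleton, the cost is at least $3$. If $g$ is paired with some $z_i$, the cost is $5/K+O(K^{-2})$. If $g$ is paired with $h$, the cost is $4/K+O(K^{-2})$. The last partition is thus the unique optimum, and it removes all four edges.

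### 5.2. Five or more clusters

Take anchors $z_1,\dots,z_{k-1}$ of weight $K$. Join a node $g$ of weight $3-1/K$ to $z_1,z_2,z_3$. For $4\le i\le k-1$, join a node $u_i$ of weight $2$ to $z_{i-1}$ and $z_i$. This tree has $m=2k-5$ edges, and each edge has exactly one end that is not an anchor.

A nonempty set $A$ without anchors satisfies
$$r(A)=\begin{cases}1&g\notin A,\\[2pt] \dfrac{c(A)}{c(A)-1/K}=1+\dfrac1{K\,c(A)}+O(K^{-2})&g\in A.\end{cases}$$
Let $\mathcal P^*$ be the partition in which every anchor is a singleton and all the other nodes form one cluster. It removes all $m$ edges, and its cost is
$$1+\frac{m+1/m}{K}+O(K^{-2}).\tag{8}$$

Every $k$-way partition has a cluster without anchors. If it has two, its cost is at least $2$. Otherwise it has exactly one such cluster $A$, and each of the other clusters contains one anchor and has weight $K+O(1)$.

Consider the sum of the boundary weights of these other clusters. The edges at $u_i$ contribute at least $2$, wherever $u_i$ is placed. The edges at $g$ contribute $3$ if $g\in A$, and at least $4$ otherwise. Up to an error $O(K^{-2})$, the cost is therefore at least
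$$1+\frac{m+1}{K}\quad\text{if }g\notin A,\qquad\qquad 1+\frac{m+1/c(A)}{K}\quad\text{if }g\in A.$$
Unless the partition is $\mathcal P^*$, we have $c(A)<m$. Comparing with Eqn. (8), we see that $\mathcal P^*$ is the unique optimum for large $K$. This completes the proof of Theorem 1. □

## 6. Conclusion

We have extended the one-edge theorem of [10] to every number of clusters, on trees with positive weights. The results are: 1) an optimal partition removes at most $m_k$ edges, where $m_k=2k-5$ for $k\ge5$, and the bound is attained; 2) the problem can be solved exactly in polynomial time for every fixed $k$; 3) for weights in binary, the linear order of the exponent is optimal under ETH. The best constant in the exponent of the running time remains open.

## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing Weight by Gaining Edges. In *ESA*, 2014.

[2] M. Alimi, A. Daneshgar, and M.-H. Foroughmand-Araabi. Mean Isoperimetry with Control on Outliers: Exact and Approximation Algorithms. arXiv:1807.05125.

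[3] A. Daneshgar and R. Javadi. On the Complexity of Isoperimetric Problems on Trees. *Discrete Appl. Math.*, 160:116–131, 2012. arXiv:1009.0706.

[4] R. G. Downey and M. R. Fellows. Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]. *Theor. Comput. Sci.*, 141:109–131, 1995.

[5] K. Hanauer, M. Henzinger, R. Münk, H. Räcke, and M. Vötsch. Expander Hierarchies for Normalized Cuts on Graphs. In *KDD*, 2024.

[6] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

[7] B. Mohar. Isoperimetric Numbers of Graphs. *J. Combin. Theory Ser. B*, 47(3):274–291, 1989.

[8] M. Pătraşcu and R. Williams. On the Possibility of Faster SAT Algorithms. In *SODA*, 2010.

[9] J. Shi and J. Malik. Normalized Cuts and Image Segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 22(8):888–905, 2000.

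[10] J. Wang, Y. Jia, X.-S. Hua, C. Zhang, and L. Quan. Normalized Tree Partitioning for Image Segmentation. In *CVPR*, 2008.

[11] S. X. Yu and J. Shi. Multiclass Spectral Clustering. In *ICCV*, pages 313–319, 2003.

[12] *On the Complexity of the Normalized Cut Problem on H-Free Graph Classes*. Thesis, Utrecht University. studenttheses.uu.nl/handle/20.500.12932/44217.

## Appendix

*Proof of Lemma 4.* Assume $\sigma(A)\le0$. Let $L_1,\dots,L_\ell$ be the pieces of $A$ of degree one, and let $Y$ be the union of its high pieces. Each high piece has degree at least three, and only the $L_j$ contribute negatively to $\sigma(A)$. Hence
$$1\le\sum_{X\text{ high}}(\deg X-2)\le\ell.\tag{9}$$
Since $\deg X\le3(\deg X-2)$ for a high piece, $Y$ is adjacent to at most $3\ell$ other clusters. Choose a cluster $C\ne A$ that maximizes $c(Y,C)$. Scale all edge weights, keeping the node weights fixed, so that $c(Y,C)=1$. This preserves optimality and gives $c(Y)\le3\ell$.

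Write
$$x_j=w(L_j),\quad c_j=c(L_j),\quad e_j=e(L_j),\quad t_j=\frac{w(A)-x_j}{x_j},\quad\omega_j=\frac{w(C)}{x_j}.$$
The deficits of all the low pieces add up to $c(Y)-r(A)w(Y)$. Therefore
$$\sum_j e_j<3\ell.\tag{10}$$

**Step 1: $\ell\le2$.** Apply Eqn. (4) with $S=L_j$ and $B=C$. Since $r(C)\ge1/w(C)$ and $c(A\setminus L_j,C)\ge1$, we obtain
$$t_j\Big(c_j-\frac1{\omega_j}\Big)+e_j(1-\omega_j)\ge2.\tag{11}$$
As $t_j/\omega_j+e_j\omega_j\ge2\sqrt{e_jt_j}$, it follows that
$$e_j+t_jc_j\ge2+2\sqrt{e_jt_j}.\tag{12}$$
Lemma 3 gives $t_jc_j<e_j$, so $e_j>1+\sqrt{e_jt_j}$. In particular $e_j>t_j$, and hence $e_j>1+t_j=w(A)/x_j$. We also get $t_j<(e_j-1)^2/e_j$. The right side is increasing for $e_j>1$, so
$$e_j<3\ \Longrightarrow\ t_j<\tfrac43,\qquad\qquad t_j\ge1\ \Longrightarrow\ e_j>\tfrac52.\tag{13}$$
By Eqn. (10), the bound $\sum_jx_j\le w(A)$ and the Cauchy–Schwarz inequality,
$$3\ell>\sum_j\frac{w(A)}{x_j}\ge\ell^2.$$
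Thus $\ell\le2$.

If $A$ has only one low piece, then $\ell=1$. Eqn. (9) then shows that $A$ has exactly one high piece, of degree three. This is the exceptional case of the lemma. We now assume that $A$ has at least two low pieces, and derive a contradiction.

**Step 2: keeping the other low pieces.** Let $M_j$ be the union of the low pieces other than $L_j$. It is nonempty. Let $B_j$ be the cluster adjacent to $L_j$, and apply Eqn. (3) with $S=M_j$, $R=Y\cup L_j$ and $B=B_j$. Here
$$d=\frac{e(M_j)}{w(M_j)}\ge\frac{e(M_j)}{t_jx_j}>0,$$
so the right side is at least $e(M_j)/t_j$. On the left side, $c(R)=c(Y)+c_j$ and $c(R,B_j)\ge c_j$, while $r(B_j)w(R)>c_j$ by Lemma 3. Hence
$$2c_j+\frac{e(M_j)}{t_j}<c(Y)\le3\ell.\tag{14}$$

**Step 3: the case $\ell=1$.** Eqns. (10), (13) and (14) give $e_1<3$, $t_1<4/3$ and $c_1<3/2$. Apply Eqn. (3) with the same $S$ and $R$ as in Step 2, but with $B=C$. This gives
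$$\frac1{\omega_1}\le r(C)w(R)<c(Y)+c_1-2<\frac52.$$
We now bound the two terms on the left side of Eqn. (11).

- If $2/5<\omega_1\le2/3$, the first is negative and the second is less than $9/5$.
- If $2/3<\omega_1\le1$, the first is less than $2/3$ and the second is less than $1$.
- If $\omega_1>1$, the first is less than $2$ and the second is negative.

Each case contradicts Eqn. (11).

**Step 4: the case $\ell=2$.** Order the two pieces so that $x_1\le x_2$. Then $t_1\ge1$ and $t_1\ge t_2$. Eqns. (13) and (10) give $e_1>5/2$ and $e_2<7/2$. At least one $e_j$ is less than $3$, so $t_2=\min(t_1,t_2)<4/3$.

Since $e(M_2)\ge e_1>5/2$, Eqn. (14) gives
$$0<t_2c_2<3t_2-\tfrac54.$$
In particular $t_2>5/12$. Substituting into Eqn. (12), and using $t_2<e_2<7/2$, we get
$$\frac{13}{4}<\big(\sqrt{e_2}-\sqrt{t_2}\big)^2+2t_2<\psi(t_2),\qquad\text{where }\ \psi(t)=\frac72+3t-\sqrt{14t}.$$
The function $\psi$ is convex, and
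$$\psi\Big(\frac5{12}\Big)=\frac{19}4-\sqrt{\frac{35}6}<\frac{13}4,\qquad\psi\Big(\frac43\Big)=\frac{15}2-\sqrt{\frac{56}3}<\frac{13}4.$$
So $\psi<13/4$ on the whole interval $[5/12,4/3]$, which contains $t_2$. This contradiction completes the proof. □
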